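\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic,booktabs,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\arcsinh}{arcsinh}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EXP}{\mathbb{E}}
\newcommand{\T}{^\top}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{The Exact Price of One-Pass Low-Rank Subspace Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Online low-rank subspace clustering gives each arriving sample two codes $u_t,v_t\in\R^d$, never revises them, and returns $X=(u_i\T v_j)$ as a solution of the low-rank representation (LRR) program. We ask how good any such matrix can be, and how long the codes must be. For data $Z$ of rank $r$, the batch optimum is at most $r$. We prove that the smallest bound on the LRR objective that can be maintained throughout a bounded stream is
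\[
2d\,\sinh\Big(\frac{(1+o(1))L}{2d}\Big),\qquad L=\log\det(I+ZZ\T),
\]
as $d/r$ and $L/(r\log 2r)$ tend to infinity. The formula holds on each individual stream, in every order. A deterministic algorithm with $O(pd)$ memory attains it, where $p$ is the ambient dimension, and neither randomness nor knowledge of the future improves it. For $n$ i.i.d.\ samples, one pass therefore costs a factor $(1+o(1))\log n$. For fixed $d$ the cost is polynomial, of order exactly $n^{1/(2\lfloor d/r\rfloor+1)}$. A noiseless version of the algorithm keeps $Z=ZX$ at all times and is exactly block diagonal on independent subspaces.
\end{abstract}

\section{Introduction}

When data lie near a union of subspaces, one can find the groups by writing every sample as a combination of the samples and inspecting the coefficients. Low-rank representation (LRR) \citep{liu} selects the coefficients by solving
\begin{equation}\label{eq:lrr}
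\min_{X,E}\ \frac{\lambda_1}{2}\norm{Z-ZX-E}_F^2+\norm{X}_*+\lambda_2\norm{E}_1 .
\end{equation}
Here $Z=(z_1,\dots,z_n)\in\R^{p\times n}$ serves as its own dictionary, which is the standard choice, and $E$ absorbs sparse corruption. If $Z$ has rank $r$, the projection $X=Z^+Z$ has objective value $r$, however large $n$ is.

The matrix $X$ has $n^2$ entries. To avoid storing them, \citet{shen} proposed online low-rank subspace clustering (OLRSC). It factors $X=U\T V$ and computes the columns $u_t,v_t\in\R^d$ when $z_t$ arrives, with $d$ an upper estimate of the rank. They single out one obstacle as the hardest, their Issue (I4): the solution should be optimal although the dictionary is seen one atom at a time. Their convergence analysis concerns an auxiliary $p\times d$ basis and a loss divided by $n$, from which $U$ disappears in the limit. It leaves two questions about the matrix that is used for clustering.
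\begin{enumerate}[label=$(Q\arabic*)$]
\item Quality of $X$. How small can the objective \eqref{eq:lrr} be kept when every code is written once?
\item Choice of $d$. In batch, $d=r$ suffices. Does it suffice online, and what do additional coordinates buy?
\end{enumerate}

\subsection{Contribution}
We answer both questions with the formula in the abstract (Theorem~\ref{thm:main}). The upper bound comes from a new algorithm, in which later atoms never disturb the reconstruction of earlier samples. The lower bound rests on the fact that, for a nilpotent $X$ of rank $d$, the matrix $I-X$ is a product of $d$ shears. We also settle the order of the optimum for fixed $d$, where extra coordinates improve the exponent only in multiples of $r$ (Theorem~\ref{thm:fixed}).

Table~\ref{tb} lists the consequences for i.i.d.\ data. Its second row applies to a single pass of OLRSC: for every choice of $d$, the objective is larger than the optimum by a factor $\Omega(n^{1/4})$. By contrast, our algorithm with $d=r\log n$ is asymptotically within $5\%$ of what codes of any length can achieve.

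\begin{table}[h]
\centering
\caption{\bf Best objective that can be maintained over $n$ bounded i.i.d.\ samples of rank $r$.}\label{tb}
\begin{tabular}{ll}
\toprule
batch, recomputed after each sample & at most $r$\\
one pass, $d$ fixed, $n$ unknown & $\Omega(n^{1/4})$, exponent sharp as $d\to\infty$\\
one pass, $d$ fixed, $n$ known & $\Theta(n^{1/(2\lfloor d/r\rfloor+1)})$\\
one pass, $d\sim\kappa r\log n$ & $(2\kappa\sinh\frac1{2\kappa}+o(1))\,r\log n$\\
one pass, $d$ unrestricted & $(1+o(1))\,r\log n$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related Work}
OLRSC descends from online dictionary learning \citep{mairal} and online robust PCA \citep{feng}, whose analyses also concern the learned basis. Other scalable subspace clustering methods divide or sketch the data \citep{talwalkar,traganitis}. We know of no earlier upper or lower bound on the LRR objective of codes that are written once.

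Irrevocable outputs have been studied for neighboring problems. In online PCA, a direction is added when enough energy has accumulated along it \citep{boutsidis,karnin}. Online row sampling is governed by a log-determinant, with bounds that match up to constant factors \citep{cohen}. The same potential counts the policy changes in linear bandits \citep{abbasi}. We borrow the threshold rule and the potential from these works. The closest model is the online matrix factorization of \citet{nikolov}, where a prescribed matrix arrives row by row and its factors compete with the $\gamma_2$ norm. In our problem the matrix $X$ must itself be chosen, and it gains a row and a column at each step. Each new row changes the reconstruction of all the earlier samples.

The lower bound draws on operator theory. For nilpotent $X$, the standard Carleman-type estimate is $\norm{(I-X)^{-1}}\le\prod_i(1+\sigma_i(X))\le e^{\norm X_*}$; see \citet{bandtlow}. We need a version for volumes, with half the exponent and the right dependence on the rank. Splitting a triangular operator into triangular rank-one terms goes back to \citet{erdos} and \citet{power}. Lemma~\ref{lem:shift} is a finite case of interpolation in nest algebras \citep{anoussis}. We prove directly the forms that we use.

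\subsection{Overview}
Section~\ref{sec:setup} defines the model and gives the algorithm. Section~\ref{sec:theory} states the results and outlines the arguments, and Section~\ref{sec:end} concludes. Complete proofs are in the appendix.

\subsection{Notation}
We write $\norm A$, $\norm A_F$, $\norm A_*$ and $\norm A_1$ for the spectral, Frobenius, nuclear and entrywise $\ell_1$ norms. The pseudoinverse is $A^+$ and the singular values are $\sigma_1(A)\ge\sigma_2(A)\ge\cdots$. The first $t$ columns of $Z,U,V$ form $Z_t,U_t,V_t$, while $X_t$ is the leading $t\times t$ block of $X$. Vectors and matrices are padded with zeros when their sizes differ. Logarithms are natural. Throughout, $r=\rank Z\ge1$ and
\[
L=\log\det(I+ZZ\T),\qquad \phi_d(x)=2d\arcsinh\frac{x}{2d}.
\]
The function $\phi_d(x)$ is nondecreasing in $d$ and in $x\geq0$. It is $1$-Lipschitz in $x$, and $\phi_{cd}\le c\,\phi_d$ for $c\ge1$.

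\section{Problem Formulation and Algorithm}\label{sec:setup}

A \emph{one-pass coder} of length $d$ outputs $u_t,v_t\in\R^d$ after seeing $z_1,\dots,z_t$. It may be randomized, and we do not restrict its time or memory. Its representation matrix $X=U\T V$ has rank at most $d$. A coder is \emph{horizon-free} if it does not use $n$. One pass of OLRSC, with constant $\lambda_3$ or with the schedule $\lambda_3=\sqrt{t/p}$ of \citet{shen}, is a horizon-free coder.

\subsection{Running Loss}
The residual and the LRR objective at time $t$ are
\[
R_t=Z_t-Z_tX_t,\qquad
F_t=\norm{X_t}_*+\min_E\Big\{\frac{\lambda_1}2\norm{R_t-E}_F^2+\lambda_2\norm E_1\Big\}.
\]
Letting $E$ be chosen anew at each time only strengthens our lower bounds. The definition gives
\begin{equation}\label{eq:res}
\norm{X_t}_*\le F_t,\qquad \norm{R_t}_F\le\sqrt{2F_t/\lambda_1}+F_t/\lambda_2\le C_\lambda(1+F_t),
\end{equation}
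where $C_\lambda$ depends only on $\lambda_1$ and $\lambda_2$. Since a stream may stop at any moment, we study $\max_{t\le n}F_t$. Corollary~\ref{cor} shows that the worst-case value is the same if $n$ is announced and only $F_n$ counts.

\subsection{Algorithm}
We may assume $z_t\in\R^r$; see Appendix~\ref{app:alg}. The algorithm has two parameters $\theta,\gamma>0$, and we put
\[
\mu=\gamma e^{-\theta},\qquad \nu=\sqrt{1-e^{-2\theta}} .
\]
It stores the Gram matrix $G=\mu I+\sum_i z_iz_i\T$, a basis $D$, the matrix $H=\gamma I+DD\T$, and an encoder $W$.

\subsubsection{Compute $v$ and $u$}
As in OLRSC, $v=D\T H^{-1}z$ is the ridge coefficient of $z$ in the basis $D$. The new ingredient is the choice $u=Wz$, where $W$ satisfies
\[
W\T W=H^{-1},\qquad DW=0 .
\]
The first identity balances the sizes of $u$ and $v$. The second makes $u$ orthogonal to every earlier $v$.

\subsubsection{Update $D$}
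We keep $G\prec e^\theta H$. When $G$ reaches this barrier, the codes gain one coordinate and $H$ is enlarged by the factor $e^{2\theta}$ in the offending direction. We call this an \emph{expansion}. A sample that would cross the barrier is processed in several \emph{steps}, with weights $\alpha$ that sum to one. Algorithm~\ref{alg} gives the details.

\begin{algorithm}[t]
\caption{One-Pass LRR with an Expanding Basis}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Samples $z_t\in\R^r$, parameters $\theta$ and $\gamma$.
\STATE $G\gets\mu I_r$, \ $H\gets\gamma I_r$, \ $W\gets W_0:=\gamma^{-1/2}I_r$, \ $D\gets0_{r\times r}$.
\FOR{$t=1,2,\dots$}
\STATE $u_t\gets0$, \ $v_t\gets0$, \ $\omega\gets1$.
\WHILE{$\omega>0$}
\STATE $\Delta\gets e^\theta H-G$, \ $\alpha^*\gets1/(z_t\T\Delta^{-1}z_t)\in(0,\infty]$, \ $\alpha\gets\min(\omega,\alpha^*)$.
\STATE $u_t\gets u_t+\alpha Wz_t$, \ $v_t\gets v_t+\alpha D\T H^{-1}z_t$, \ $G\gets G+\alpha z_tz_t\T$, \ $\omega\gets\omega-\alpha$.
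\IF{$\alpha=\alpha^*$}
\STATE Let $w$ be the positive multiple of $\Delta^{-1}z_t$ with $w\T Hw=1$.
\STATE Append a coordinate to the code space, with unit vector $g$.
\STATE $f\gets\nu WHw+e^{-\theta}g$, \ $b\gets\nu Gw$.
\STATE $D\gets D+bf\T$, \ $W\gets W-\nu fw\T$, \ $H\gets H+bb\T$.
\ENDIF
\ENDWHILE
\STATE Output $u_t$ and $v_t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsubsection{Memory Cost and Time Complexity}
If the codes reach length $d\geq r$, the memory is $O(pr+rd)=O(pd)$. Every step either finishes a sample or expands, so there are at most $n+d$ steps. Each takes $O(pd)$ arithmetic operations.

\section{Theoretical Analysis}\label{sec:theory}

As in \citet{shen}, the parameters $\lambda_1,\lambda_2>0$ do not depend on $n$. We use two assumptions, each only where it is named.
\begin{enumerate}[label=$(A\arabic*)$]
\item\label{a1} $\norm{z_t}\le1$ for all $t$.
\item\label{a2} The stream is infinite and spans an $r$-dimensional space. On this space, $Z_tZ_t\T\succeq ctI$ for some $c>0$ and all $t\ge t_0$.
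\end{enumerate}
For bounded data \ref{a1} is a normalization. By the law of large numbers, bounded i.i.d.\ samples satisfy \ref{a2} almost surely. Under both assumptions, $L=r\log n+O(1)$. The batch optimum then tends to $r$, because $\norm X_*\ge\tr(Z^+ZX)=r-\tr(Z^+R_n)$, with $\norm{Z^+}\to0$ and $R_n$ bounded by \eqref{eq:res}. Note that $r$ is the rank of the observed data, so $r=p$ under full-dimensional noise.

We begin with a guarantee that needs no assumption.

\begin{theorem}\label{thm:upper}
Let $L_t^\mu=\log\det(I+Z_tZ_t\T/\mu)$. On every stream and at every time $t$, the codes of Algorithm~\ref{alg} have length at most $r+L_t^\mu/(2\theta)$, and
\[
F_t\le\frac{\lambda_1}2\norm{R_t}_F^2+\frac12\big(\norm{U_t}_F^2+\norm{V_t}_F^2\big)
\le(1+\lambda_1\gamma)\,\frac{\sinh\theta}{\theta}\,L_t^\mu .
\]
\end{theorem}

Each expansion thus uses one coordinate, accounts for $2\theta$ of the log-determinant, and costs about $2\sinh\theta$. The next inequality shows that no strictly triangular matrix has a better rate of exchange.

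\begin{proposition}\label{prop:shear}
If $X$ is nilpotent and has rank at most $d$, then $R=Z-ZX$ satisfies
\[
\log\det(I+ZZ\T)\le\log\det(I+RR\T)+\phi_d(\norm X_*).
\]
\end{proposition}

A coder need not produce a triangular matrix, and OLRSC does not. However, a moderate residual at a few checkpoints forces almost the same inequality.

\begin{theorem}\label{thm:lower}
Assume \ref{a1} and let $N\ge\max(16,r,L)$. There is a set $\mathcal T$ of at most $2N^2$ times, depending only on $Z$ and $N$, with the following property. If $\rank X\le d$, $\norm X_*\le N$, and $\norm{R_t}_F\le N^4$ for all $t\in\mathcal T$, then
\[
\phi_d(\norm X_*)\ge L-13\sqrt{rL\log N}.
\]
\end{theorem}

\begin{proof}
(Sketch) Cut the stream into epochs over which the Gram matrix barely changes. Comparing the residuals at the two ends of an epoch shows that its strong directions contribute very little to earlier samples. After the weak directions are removed, $X$ is therefore close to block triangular. Delaying it by one epoch makes it strictly triangular, at almost no cost in nuclear norm. Deleting the small entries may raise the rank, so we round the result to a strictly triangular matrix of rank close to $d$. The argument for Proposition~\ref{prop:shear} then applies. See Appendix~\ref{app:lower}.
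\end{proof}

The two bounds meet, which gives the main result.

\begin{theorem}\label{thm:main}
Consider any sequence of pairs $(Z,d)$ satisfying \ref{a1}, with $d/r\to\infty$ and $L/(r\log2r)\to\infty$.
\begin{enumerate}
\item Every random matrix $X$ of rank at most $d$, even one chosen with knowledge of all of $Z$, satisfies
\[
\max_{t\le n}\EXP F_t\ge2d\,\sinh\Big(\frac{(1-o(1))L}{2d}\Big).
\]
\item With $\gamma=r/L$ and $\theta=(L+r\log(L/r))/(2d-3r)$, Algorithm~\ref{alg} has code length at most $d$ and
\[
\max_{t\le n}F_t\le2d\,\sinh\Big(\frac{(1+o(1))L}{2d}\Big).
\]
\end{enumerate}
\end{theorem}

When $d=\Omega(L)$, the optimum is therefore $(1+o(1))\,2d\sinh(L/2d)$. Part 1 uses only $\norm{X_t}_*\le F_t$ and $\norm{R_t}_F=O(1+F_t)$. Hence it also holds for the factorized objective of \citet{shen}, in which the constraint $D=ZU\T$ is replaced by a penalty with weight $\lambda_3$ bounded away from zero.

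\begin{corollary}\label{cor}
Fix $r\le p$ and let $n,d\to\infty$. Among randomized one-pass coders of length $d$ that know $n$ and $r$, the best worst-case value of $\EXP F_n$, over streams of rank at most $r$ satisfying \ref{a1}, is
\[
2d\,\sinh\Big(\frac{(1+o(1))\,r\log n}{2d}\Big).
\]
\end{corollary}

We turn to a fixed code length, the regime in which OLRSC is run.

\begin{theorem}\label{thm:fixed}
Fix a stream satisfying \ref{a1} and \ref{a2}.
\begin{enumerate}
\item For fixed $d$, the minimum of $\max_{t\le n}F_t$ over matrices of rank at most $d$ is $\Theta(n^{1/(2\lfloor d/r\rfloor+1)})$. A one-pass coder that knows $n$ and $r$ attains this order.
\item Every run of a horizon-free coder of finite length satisfies $\liminf_nF_n/n^{1/4}>0$.
\item For every $\epsilon>0$, some horizon-free coder of finite length has $F_n=O(n^{1/4+\epsilon})$.
\end{enumerate}
\end{theorem}

Finally, the optimal trade-off is compatible with the property that motivates LRR. Call a sample a \emph{pivot} if it is outside the span of its predecessors. Let $P\in\R^{p\times r}$ collect the pivots, and put $\tilde Z=P^+Z$ and $\Lambda=\log\det(\tilde Z\tilde Z\T)$.

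\begin{theorem}\label{thm:block}
For every $\theta>0$ there is a horizon-free coder such that, on every stream, $Z_t=Z_tX_t$ for all $t$, the codes have length at most $2r+\Lambda/(2\theta)$, and
\[
\norm X_*\le\frac{\sinh\theta}{\theta}\,\Lambda+2r\cosh\theta .
\]
If the samples come from independent subspaces, then $x_{ij}=0$ whenever $z_i$ and $z_j$ come from different subspaces.
\end{theorem}

Under \ref{a1} and \ref{a2} we have $\Lambda=L+O(1)$. By Theorem~\ref{thm:main}, this coder is then asymptotically optimal for its length.

\section{Conclusion}\label{sec:end}
Writing each code once replaces the rank in the LRR objective by a log-determinant, provided that the code length grows with that log-determinant. Shorter codes pay according to a hyperbolic sine, and codes of fixed length pay a power of $n$. The lower bounds concern the LRR objective and do not exclude good clustering accuracy from a suboptimal $X$. Two cases remain open: a dictionary different from $Z$, and the best horizon-free exponent for each particular $d$.

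\appendix

\section{Algorithm Details}\label{app:alg}
We maintain an orthonormal basis of the span of the samples by Gram--Schmidt and pass the coordinates of $z_t$ to the coder. This takes $O(pr)$ memory and $O(pr)$ operations per sample, and it preserves $L$ and $\norm{R_t}_F$. Algorithm~\ref{alg} does not need $r$ in advance. On coordinates that no sample has used, its state keeps the initial value, so these coordinates can be created on first use.

Between steps, the positive definite matrices $H$ and $\Delta$ change by rank at most two. Their inverses are maintained in $O(r^2)$ operations by the Woodbury formula.

\section{Proofs}

\subsection{Technical Lemmas}
For a square matrix $A$, let
\[
\Psi(A)=\sum_i\max(0,\log\sigma_i(A))=\max_{j\ge0}\log\norm{\wedge^jA},
\]
where $\wedge^jA$ is the matrix of $j\times j$ minors and $\wedge^0A=1$. Since $\wedge^j$ is multiplicative, $\Psi(AB)\le\Psi(A)+\Psi(B)$. The inequality $\sum_i|\sigma_i(A)-\sigma_i(B)|\le\norm{A-B}_*$ of \citet{mirsky} gives
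\begin{equation}\label{eq:lip}
|\Psi(A)-\Psi(B)|\le\norm{A-B}_* .
\end{equation}

\begin{lemma}\label{lem:vol}
If $T$ is nilpotent and $R=Z-ZT$, then $L\le\log\det(I+RR\T)+2\Psi(I-T)$.
\end{lemma}
\begin{proof}
As $\det(I-T)=1$, we have $\Psi((I-T)^{-1})=\Psi(I-T)$. From $Z=R(I-T)^{-1}$ we get $\norm{\wedge^jZ}_F\le e^{\Psi(I-T)}\norm{\wedge^jR}_F$ for every $j$. Now use the Cauchy--Binet identity $\det(I+ZZ\T)=\sum_j\norm{\wedge^jZ}_F^2$.
\end{proof}

\begin{lemma}\label{lem:shear}
If $T$ is nilpotent and $\rank T\le d$ for a real $d>0$, then $2\Psi(I-T)\le\phi_d(\norm T_*)$.
\end{lemma}
\begin{proof}
We may assume $q=\rank T\ge1$. The singular value decomposition gives $T=AB\T$, where $A$ and $B$ have $q$ columns and $\norm A_F^2=\norm B_F^2=\norm T_*$. The matrix $B\T A$ is nilpotent, so $O\T B\T AO$ is strictly lower triangular for some orthogonal $O$. The columns $a_k$ of $AO$ and $b_k$ of $BO$ thus satisfy $b_k\T a_l=0$ for $k\le l$. Consequently
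\[
I-T=(I-a_1b_1\T)(I-a_2b_2\T)\cdots(I-a_qb_q\T).
\]
Put $s_k=\norm{a_k}\norm{b_k}$, so that $\sum_ks_k\le\norm T_*$. Since $a_k\perp b_k$, the $k$th factor is orthogonally similar to $\left(\begin{smallmatrix}1&-s_k\\0&1\end{smallmatrix}\right)\oplus I$. Its singular values other than $1$ are $e^{\pm\arcsinh(s_k/2)}$. Subadditivity of $\Psi$ and concavity give
\[
2\Psi(I-T)\le\sum_k2\arcsinh(s_k/2)\le\phi_q(\norm T_*)\le\phi_d(\norm T_*).\qedhere
\]
\end{proof}

Proposition~\ref{prop:shear} follows by combining Lemmas~\ref{lem:vol} and~\ref{lem:shear}.

\begin{lemma}\label{lem:shift}
Split $Z=(Z^{(1)},\dots,Z^{(m)})$ into blocks of columns, and put $\Gamma_a=NI+\sum_{b=1}^aZ^{(b)}(Z^{(b)})\T$. Suppose that $\Gamma_{a+1}\preceq\beta^2\Gamma_a$ for $0\le a<m$. Then there is a strictly block upper triangular $S$ with $\norm S\le\beta$ and $\norm{Z-ZS}\le\beta\sqrt N$.
\end{lemma}
\begin{proof}
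Let $\bar Z=(\sqrt NI,Z)$, whose first block has index $0$, and let $\Pi_a$ be the coordinate projection onto blocks $0,\dots,a$. We construct matrices $S_a$, supported on row blocks $0,\dots,a-1$, with $\norm{S_a}\le\beta$ and $\bar ZS_a=(Z^{(1)},\dots,Z^{(a)})$. The matrix $S_0$ has no columns.

Given $S_a$, put $B=(\beta^2\Pi_a-S_aS_a\T)^{1/2}$, which is supported on blocks $0,\dots,a$. Then
\[
(\bar ZB)(\bar ZB)\T=\beta^2\Gamma_a-(\Gamma_a-\Gamma_0)\succeq\Gamma_{a+1}-\Gamma_a=Z^{(a+1)}(Z^{(a+1)})\T .
\]
Hence $O=(\bar ZB)^+Z^{(a+1)}$ satisfies $\norm O\le1$ and $\bar ZBO=Z^{(a+1)}$. The matrix $S_{a+1}=(S_a,BO)$ has $S_{a+1}S_{a+1}\T\preceq\beta^2\Pi_a$, which completes the induction. To obtain $S$, delete row block $0$ from $S_m$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
Let $M=\sum_iz_iu_i\T$, including the part of the current code computed so far. Let $f_a$ and $b_a$, for $a\le k$, be the vectors from the $k$ expansions made so far.

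\begin{proposition}\label{prop:inv}
Initially and after every step:
\begin{enumerate}
\item $e^{-\theta}H\preceq G\prec e^\theta H$;
\item the $f_a$ are orthonormal, $W\T f_a=0$ and $D=\sum_ab_af_a\T$, so that $H=\gamma I+DD\T$;
\item $W\T W=H^{-1}$;
\item $M+\mu W_0\T=D+GW\T$.
\end{enumerate}
\end{proposition}
\begin{proof}
All four claims hold initially. Line 6 adds $\alpha z_tz_t\T W\T$ to both sides of Claim 4 and does not affect Claims 2 and 3. If $\alpha<\alpha^*$, then $\Delta-\alpha z_tz_t\T\succ0$, so Claim 1 persists.

Suppose that $\alpha=\alpha^*$. Then $\Delta-\alpha z_tz_t\T$ is positive semidefinite, with kernel spanned by $w$. The updated $G$ therefore satisfies $Gw=e^\theta Hw$, and
\[
bb\T=(e^{2\theta}-1)Hww\T H .
\]
In coordinates where $H=I$, the vector $w$ is a unit eigenvector of $G$, and the expansion multiplies $H$ by $e^{2\theta}$ along $w$. So the simple eigenvalue $e^\theta$ of $H^{-1}G$ becomes $e^{-\theta}$, and the others are unchanged. This proves Claim 1.

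By Claim 3, $WHw$ is a unit vector and $W\T WHw=w$. Hence $\norm f^2=\nu^2+e^{-2\theta}=1$ and $W\T f=\nu w$. Also $f\perp f_a$ for all earlier $a$. The new encoder equals $(I-ff\T)W$, which gives Claim 2. Its Gram matrix is $H^{-1}-\nu^2ww\T$, and this is $(H+bb\T)^{-1}$ by the Sherman--Morrison formula. Finally, the expansion changes the right side of Claim 4 by $bf\T-\nu Gwf\T=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $x_1,\dots,x_r\in[1,e^{2\theta}]$ be the eigenvalues of $e^\theta H^{-1}G$. Every expansion multiplies $\det H$ by $e^{2\theta}$, so
\begin{equation}\label{eq:det}
\log\det(G/\mu)=2\theta k+\sum_i\log x_i .
\end{equation}
Until $z_t$ is finished, the left side is at most $L_t^\mu$. Thus the inner loop terminates, and the code length $r+k$ is as claimed.

Let $\tau$ be the sum of $\alpha z\T H^{-1}z$ over all steps up to time $t$, evaluated at line 6. That line raises $\sum_ix_i$ by $e^\theta\alpha z\T H^{-1}z$, while an expansion lowers it by $e^{2\theta}-1$. By concavity of the logarithm, $x-1\le\frac{e^{2\theta}-1}{2\theta}\log x$ on $[1,e^{2\theta}]$. Together with \eqref{eq:det}, this yields
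\begin{equation}\label{eq:tau}
\tau=e^{-\theta}\Big(k(e^{2\theta}-1)+\sum_i(x_i-1)\Big)\le\frac{\sinh\theta}{\theta}L_t^\mu .
\end{equation}

Consider a step that processes $z=z_j$, with $j\le t$, in the state $(D,H,W)$. Put $u=Wz$ and $v=D\T H^{-1}z$. Then
\begin{equation}\label{eq:uv}
\norm u^2=z\T H^{-1}z=\norm v^2+\gamma\norm{H^{-1}z}^2 .
\end{equation}
Mark the state at the end of time $t$ by a subscript $t$. The vector $v$ lies in the span of the $f_a$ that existed at its step. By Claim 2, $W_t\T v=0$ and $D_tv=Dv$. Claim 4 now gives
\[
z-M_tv=z-Dv+\mu W_0\T v=\gamma H^{-1}z+\mu W_0\T v .
\]
Since $\mu\norm{W_0}\le\sqrt\gamma$, the squared norm of this vector is at most $2\gamma z\T H^{-1}z$, by \eqref{eq:uv}.

The vectors $u_j$, $v_j$ and $z_j-M_tv_j$ are the averages of $u$, $v$ and $z-M_tv$ with the weights $\alpha$. The last of them is the $j$th column of $R_t$. By convexity,
\[
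\norm{U_t}_F^2\le\tau,\qquad\norm{V_t}_F^2\le\tau,\qquad\norm{R_t}_F^2\le2\gamma\tau .
\]
Take $E=0$, and use \eqref{eq:tau} and $\norm{U_t\T V_t}_*\le\frac12(\norm{U_t}_F^2+\norm{V_t}_F^2)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
\begin{proof}
Put $\xi=\sqrt{L/(39r\log N)}$. If $\xi<1$, the asserted lower bound is negative, so assume $\xi\ge1$. Set
\[
\beta=e^{1/N}<1.07,\qquad h=N^{10+6\xi},\qquad\delta=N^{-4-6\xi}.
\]

\emph{Step 1: checkpoints.} The function $\ell(t)=\log\det(I+Z_tZ_t\T/N)$ increases by at most $1/N$ per sample, and $\ell(n)\le L\le N$. Let $t_0=0$. Let $t_a$ be the first time with $\ell(t_a)\ge\ell(t_{a-1})+1/N$, or $n$ if there is none, and stop at $t_m=n$. Then $m\le N^2+1\le2N^2$, and we take $\mathcal T=\{t_1,\dots,t_m\}$.

Split $Z$ at these times. In the notation of Lemma~\ref{lem:shift}, the eigenvalues of $\Gamma_a^{-1}\Gamma_{a+1}$ are at least $1$ and their product is at most $e^{2/N}$. Hence $\Gamma_{a+1}\preceq\beta^2\Gamma_a$.

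Replace $(Z,X)$ by $(ZO,O\T XO)$, where $O$ is a block diagonal orthogonal matrix that makes the columns within each $Z^{(a)}$ pairwise orthogonal. This preserves $L$, the matrices $\Gamma_a$, the singular values of $X$, and $\norm{R_t}_F$ for $t\in\mathcal T$. We do not use \ref{a1} again. Let $S$ be given by Lemma~\ref{lem:shift}.

\emph{Step 2: the lower triangle.} Let $Q$ be the coordinate projection onto the indices $i$ with $\norm{z_i}>h$. Then
\[
\rank Q\le mr\le N^4,\qquad\norm{Z(I-Q)}\le h\sqrt m .
\]
Let $X^-$ be the strictly block lower triangular part of $X$, and let $X^-_a$ be its $a$th block row. The matrix $Z^{(a)}X_a^-$ equals $R_{t_{a-1}}$ minus the first $t_{a-1}$ columns of $R_{t_a}$. By orthogonality of the columns,
\[
\sum_{i\text{ in block }a}\norm{z_i}^2\,\norm{\text{row }i\text{ of }X^-}^2=\norm{Z^{(a)}X_a^-}_F^2\le4N^8 .
\]
It follows that
\[
\beta\norm{QX^-}_F\le2\beta N^4\sqrt m/h\le\delta,\qquad\norm{ZQX^-}\le2mN^4\le4N^6 .
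\]

\emph{Step 3: a nilpotent matrix.} Let $T=Q(X-X^-)S$. It is strictly upper triangular and has at most $N^4$ nonzero rows. It differs from $QXS$ by a matrix of rank at most $N^4$ and Frobenius norm at most $\delta$. Since $(\beta-1)N\le\beta$, we obtain
\begin{equation}\label{eq:T}
\sigma_{i}(T)\le\delta\ \text{ for }i>d,\qquad\norm T_*\le\beta\norm X_*+N^2\delta\le\norm X_*+2\le N^2 .
\end{equation}
Its residual is
\[
Z-ZT=(Z-ZS)+\big[R_n+Z(I-Q)X+ZQX^-\big]S .
\]
This matrix has rank at most $r$ and spectral norm at most
\[
\beta\big(\sqrt N+N^4+\sqrt2\,hN^2+4N^6\big)\le2hN^2 .
\]
As $1+4h^2N^4\le N^{25+12\xi}$, Lemma~\ref{lem:vol} gives
\begin{equation}\label{eq:LT}
L\le(25+12\xi)\,r\log N+2\Psi(I-T).
\end{equation}

\emph{Step 4: restoring the rank.} Scan the nonzero rows of $T$ from the bottom up. Keep a row if its distance from the span of the rows already kept exceeds $N^{-4}$. Otherwise replace it by its projection onto that span. The result $T'$ is strictly upper triangular, because a row is only ever replaced by a combination of lower rows. Moreover $\norm{T-T'}_*\le N^4\cdot N^{-4}=1$.

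The rank $q$ of $T'$ is the number of kept rows. These rows span a volume of at least $N^{-4q}$ and at most $\prod_{i\le q}\sigma_i(T)$. If $q>d$, then \eqref{eq:T} gives
\[
N^{-4q}\le N^{2d}\,N^{-(4+6\xi)(q-d)},
\]
that is, $\xi(q-d)\le d$. So $q\le(1+1/\xi)d$ in every case. By \eqref{eq:lip}, Lemma~\ref{lem:shear} and \eqref{eq:T},
\[
2\Psi(I-T)\le2+\phi_{(1+1/\xi)d}(\norm X_*+3)\le5+(1+1/\xi)\,\phi_d(\norm X_*).
\]

Insert this into \eqref{eq:LT}. Using $5\le2r\log N$ and $\xi\ge1$, we find
\[
L\le(1+1/\xi)\,\phi_d(\norm X_*)+39\,\xi r\log N .
\]
If $\phi_d(\norm X_*)\ge L$, there is nothing to prove. Otherwise
\[
\phi_d(\norm X_*)\ge L-L/\xi-39\,\xi r\log N=L-2\sqrt{39\,rL\log N},
\]
and $2\sqrt{39}<13$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor}}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
The hypotheses imply $L/r\to\infty$ and $r\log L=r\log r+r\log(L/r)=o(L)$. For $x\geq0$, convexity gives $c\sinh x\ge\sinh(cx)$ when $0\le c\le1$, and the reverse inequality when $c\ge1$.

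For part 1, let $K=\max_t\EXP F_t$. We may assume $K\le2d\sinh(L/2d)\le Le^{L/2d}$. Take $N=L(K+L)$, which eventually exceeds $\max(16,r,L)$. Then
\[
r\log N\le r\log(2L^2)+rL/(2d)=o(L).
\]
By \eqref{eq:res} and Markov's inequality, the hypotheses of Theorem~\ref{thm:lower} fail with probability at most
\[
\frac KN+2N^2\,\frac{C_\lambda(1+K)}{N^4}=o(1).
\]
Therefore $K\ge\EXP\norm X_*\ge(1-o(1))\,2d\sinh((1-o(1))L/2d)$. The outer factor can be moved inside.

For part 2, we eventually have $\mu\le1$, so that
\[
L_t^\mu\le L+r\log(1/\mu)=L+r\log(L/r)+r\theta=2\theta(d-r).
\]
By Theorem~\ref{thm:upper}, the code length is at most $d$ and
\[
F_t\le(1+\lambda_1\gamma)\,2d\sinh\theta\le2d\sinh((1+\lambda_1\gamma)\theta).
\]
Finally, $\gamma\to0$ and $\theta=(1+o(1))L/(2d)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
The proof of part 2 works with upper bounds in place of $r$ and $L$, and $L\le r\log(1+n)$. This gives the upper bound.

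For the lower bound, let $Z$ cycle through $r$ orthonormal vectors, so that $L=r\log n+O(1)$. Suppose that a coder has $\EXP F_n\le K$ on every admissible stream. On the stream $(Z_t,0,\dots,0)$ we have $F_n\ge F_t$, and $X_t$ has the same distribution as on $Z$. Hence $\EXP F_t\le K$ on $Z$ for every $t$, and part 1 applies.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fixed}}
We use orthonormal coordinates on the span of the stream. In the constructions, a code of length $kr$ is divided into $k$ \emph{slots} of length $r$, numbered from $0$. Slots that are not mentioned are zero.

\begin{proof}[Proof of part 1]
Let $k=\lfloor d/r\rfloor$ and $K=1+\max_{t\le n}F_t$. For a large constant $C\ge t_0$, put $s_a=\lceil CK\rceil\lceil CK^2\rceil^a$ for $0\le a\le k$. Suppose that $s_k\le n$, and let $P_a=(Z_{s_a},0)\in\R^{r\times n}$. The matrix $P_b^+=P_b\T(P_bP_b\T)^{-1}$ is supported on its first $s_b$ rows. Its norm is at most $(cs_b)^{-1/2}$, and each row has norm at most $1/(cs_b)$. For $b>a$,
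\[
\norm{P_aXP_b^+}\le K\sqrt{s_a/(cs_b)}\le(cC)^{-1/2}.
\]
For $b\le a$ we have $P_aXP_b^+=I-R_{s_a}P_b^+$. By the definition of $F_{s_a}$, the residual is the sum of a matrix of Frobenius norm at most $\sqrt{2K/\lambda_1}$ and a matrix whose column norms add up to at most $K/\lambda_2$. Thus
\[
\norm{R_{s_a}P_b^+}\le\sqrt{2/(\lambda_1cC)}+1/(\lambda_2cC).
\]
For large $C$, the block matrix $(P_aXP_b^+)_{a,b=0}^k$ is therefore close to a fixed unit lower triangular matrix, and so it is invertible. But its order is $(k+1)r>d\ge\rank X$, a contradiction. Hence $n<s_k=O(K^{2k+1})$.

For the upper bound, redefine $s_a=\lceil n^{(2a+1)/(2k+1)}\rceil$, with $n$ so large that $s_0\ge t_0$. Let $u_t$ contain $z_t$ in every slot $a<k$ with $t\le s_a$. Let $v_t=0$ for $t\le s_0$. For $s_a<t\le s_{a+1}$, let $v_t$ contain $(Z_{s_a}Z_{s_a}\T)^{-1}z_t$ in slot $a$. Every sample after the first $s_0$ is reconstructed exactly from its arrival onward. So for all $t\le n$,
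\[
F_t\le\frac{\lambda_1s_0}2+\sum_{a<k}\norm{Z_{s_a}^+Z_{s_{a+1}}}_*
\le\frac{\lambda_1s_0}2+r\sum_{a<k}\sqrt{\frac{s_{a+1}}{cs_a}}=O(n^{1/(2k+1)}).\qedhere
\]
\end{proof}

\begin{proof}[Proof of part 2]
The rank of $X_n$ is nondecreasing and bounded, so it is constant from some time $t_1$ on. For $n\ge t_1$, equality of the ranks gives $X_n=X'X_{t_1}^+X''$, where $X'$ consists of the first $t_1$ columns of $X_n$ and $X''$ of its first $t_1$ rows. We have $\norm{Z_nX'}_F\le\norm{Z_{t_1}}_F+\norm{R_n}_F$ and $\norm{X''}\le F_n$. By \eqref{eq:res}, for large $n$,
\[
\sqrt{cn}\le\norm{Z_n}_F\le\norm{R_n}_F+\big(\norm{Z_{t_1}}_F+\norm{R_n}_F\big)\norm{X_{t_1}^+}F_n=O\big((1+F_n)^2\big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of part 3]
Fix a real $q>1$ and an integer $k\ge2$. Put $s_{-1}=0$ and $s_a=\lceil2^{q^a}\rceil$ for $a\ge0$. Let $Z^{(a)}$ collect the samples of epoch $a$, namely those with $s_{a-1}<t\le s_a$. Define $J_{-1}=0$ and
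\[
J_a=\sum_{0\le b\le a,\ b\equiv a\ (\mathrm{mod}\ k)}s_b^{-3/4}Z^{(b)}(Z^{(b)})\T .
\]
Since $s_{a-1}/s_a\to0$, we have $\frac c2s_a^{1/4}I\preceq J_a\preceq2s_a^{1/4}I$ for large $a$. In epoch $a$, let $u_t$ contain $s_a^{-3/4}z_t$ in slot $a\bmod k$, and let $v_t$ contain $J_{a-1}^+z_t$ in slot $(a-1)\bmod k$.

Then $\norm{U_n}_F^2\le\sum_as_a^{-1/2}<\infty$. Also $\norm{v_t}=O(t^{-1/(4q)})$, because $t\le2s_{a-1}^q$ for $a\geq1$. Hence $\norm{X_n}_*=O(n^{1/2-1/(4q)})$.

Let $n$ be large and lie in epoch $a$. A sample from epoch $b\ge a-k+2$ has zero residual, since its slot has not been used by any $u_i$ after epoch $b-1$. There are $s_{a-k+1}=O(n^{q^{2-k}})$ other samples, each with residual of norm $O(s_a^{1/4})=O(n^{q/4})$. Taking $E=R_n$ gives
\[
F_n=O\big(n^{1/2-1/(4q)}+n^{q/4+q^{2-k}}\big).
\]
Choose $q$ close to $1$, and then $k$ large.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:block}}
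\begin{proof}
The column $\tilde z_t$ lists the coefficients of $z_t$ in the pivots, so it is known at time $t$. The $i$th pivot has $\tilde z=e_i$, the $i$th standard basis vector. Run Algorithm~\ref{alg} on the non-pivot columns of $\tilde Z$ with $\gamma=e^\theta$. Then $\mu=1$, and the final value of $\log\det G$ is $\Lambda$.

Add $r$ further code coordinates. Give the $i$th pivot the codes $u=(W_0e_i,\sqrt\gamma\,e_i)$ and $v=(0,e_i/\sqrt\gamma)$. For the other samples, replace the two vectors accumulated in line 6 by
\[
(W\tilde z,\,0)\qquad\text{and}\qquad(D\T H^{-1}\tilde z,\ \sqrt\gamma\,H^{-1}\tilde z).
\]
By \eqref{eq:uv}, both have squared norm $\tilde z\T H^{-1}\tilde z$. Each pivot contributes $e^{-\theta}+\frac12e^\theta\le2\cosh\theta$ to $\frac12(\norm U_F^2+\norm V_F^2)$. The bounds on the length and on $\norm X_*$ now follow from \eqref{eq:det} and \eqref{eq:tau}.

We next record a splitting property. Suppose that $\{1,\dots,r\}$ is partitioned into groups and that each sample processed so far is supported on one group. Assign each of the $2r$ initial code coordinates to the group of its index. Assign each new coordinate to the group of the sample that caused the expansion. The vector $w\propto\Delta^{-1}\tilde z$ is supported on the group of $\tilde z$, so by induction $G$, $H$, $W$ and $D$ are block diagonal. Hence codes that belong to different groups have disjoint supports.

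To prove feasibility at time $t$, sum $\tilde z_iu_i\T$ over all the pivots and over the other samples up to time $t$. By Claim 4 of Proposition~\ref{prop:inv}, the sum is $(D_t+G_tW_t\T,\ \sqrt\gamma I)$. By Claim 2, this matrix maps $v_j$ to $\tilde z_j$ for every $j\le t$. The pivots that arrive after time $t$ contribute nothing to this product, by the splitting property for the partition into arrived and future pivots. So $\tilde Z_tX_t=\tilde Z_t$, and multiplying by $P$ gives $Z_tX_t=Z_t$.

Finally, if the subspaces are independent, every sample is a combination of the pivots from its own subspace. Apply the splitting property with the pivots grouped by subspace.
\end{proof}

\end{document}
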